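# Escape Probabilities and the Error of the Dynamic Programming Algorithm for Monotone Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the monotone increasing model of Bertsekas, the limit $J_\infty$ of the dynamic programming algorithm may lie below the optimal value function $J^*$. His criterion decides whether the two functions coincide in a given problem. We extend it to a bound on $J^*-J_\infty$ at each state. The bound applies where $J^*$ exceeds the initial function by at most a given weight and the weighted increments of the mapping are dominated by substochastic kernels. It is expressed through the probability of an escape to infinity in finite time, and it needs no compactness. For every stochastic system with countably supported transitions, we show that the bound gives exactly the worst error over all nonnegative costs with $J^*\le 1$. This yields a necessary and sufficient condition on the transition law for convergence under all nonnegative costs with bounded optimal value. For undiscounted deterministic systems we give such a condition without boundedness.

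## 1. Introduction

When costs are nonnegative, the optimal values $J_k$ of the $k$-stage problems increase to a limit $J_\infty\le J^*$. The inequality can be strict, because a controller with infinitely many choices may be able to postpone a cost beyond any given horizon. The following variant of a classical type of example (cf. [1], [13]) shows what determines the size of the error.

*Example.* The states are $0$ and the pairs $(n,i)$ with $1\le i\le n$. At state $0$, control $n\in\{1,2,\dots\}$ leads to $(n,1)$ with probability $a>0$, back to $0$ with probability $b$, and otherwise to termination. From $(n,i)$ the system moves to $(n,i+1)$, and from $(n,n)$ it terminates. One unit is paid on termination, so $J^*\equiv1$. In a $k$-stage problem one chooses $n>k$, and hence $J_k(0)=1-a-b+bJ_{k-1}(0)$. Therefore
$$J^*(0)-J_\infty(0)=\frac{a}{1-b}.$$
This is the probability with which the state can be sent, for an arbitrarily long time, outside any prescribed finite set.

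Strauch [13] proved that $J_\infty=J^*$ when the control sets are finite. For abstract monotone mappings, Bertsekas [2, Prop. 11] showed that $J_\infty=J^*$ holds exactly when a projection and an intersection, both formed from the iterates $J_k$, can be interchanged. He deduced a sufficient condition in terms of compact level sets [2, Prop. 12]. Related compactness conditions are given in [4], [5], [12].

Whittle's bridging condition [14] restricts the costs instead; a typical form is $J^*\le cJ_k$ for some $c$ and $k$. Yu [15] extended it to obtain convergence on subsets of states. Other work changes the initial function [3], [16], continues the iteration transfinitely [8], or assumes stability of the policy operators and existence of greedy policies [10], [11]. To our knowledge, none of this work determines how large the error can be for a given system, or which systems have no error whatever the cost.

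We address these two questions as follows.

* Proposition 1 bounds $J^*(x)-J_\infty(x)$ by an escape probability in the abstract model, under the boundedness and domination Assumption I.3. Escapes that begin with a control from a set satisfying the compactness condition of [2] are not counted. Corollary 1.1 contains [2, Prop. 11(a)] and the convergence assertion of [2, Prop. 12]. It allows compactness to fail on part or all of each control set.
* Proposition 2, the main result, shows that for every stochastic system with countably supported transitions, and at every state, the bound gives the exact worst error over nonnegative costs with $J^*\le1$. Corollary 2.1 then characterizes the systems for which the algorithm converges whenever $J^*$ is bounded.
* Proposition 3 characterizes the undiscounted deterministic systems for which it converges for all nonnegative costs.

We do not characterize stochastic systems with unrestricted $J^*$, and we do not claim sharpness for minimax models. Our conditions, unlike compactness, do not imply that an optimal policy exists.

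Several tools are borrowed. The last step in the proof of Proposition 1 is the Knaster–Tarski argument. The proof of Proposition 2 uses a theorem of Ornstein [9] and the standard device of defining costs as decrements of a potential. Its use of two thresholds of a hitting probability is modeled on [6], and small added costs are used for a related purpose in [7]. Conditions of return to a finite set are familiar in other parts of Markov decision theory; see, for example, the finite attractors of [1].

## 2. Notation and assumptions

We use the framework of [2].

1. $S$ and $C$ are nonempty sets of states and controls, and $U(x)\subset C$ is nonempty for each $x\in S$. A policy is a sequence $\pi=\{\mu_0,\mu_1,\dots\}$ of functions with $\mu_k(x)\in U(x)$.

2. $F$ is the set of functions $S\to[-\infty,\infty]$, and $e$ is the function identically $1$. Inequalities and limits are pointwise.

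3. The mapping $H:S\times C\times F\to[-\infty,\infty]$ is nondecreasing in its last argument, and
$$T_\mu(J)(x)=H(x,\mu(x),J),\qquad T(J)(x)=\inf_{u\in U(x)}H(x,u,J).$$

4. A function $\bar J\in F$ with $\bar J>-\infty$ is given, and
$$J_k=T^k(\bar J),\qquad J_\infty=\lim_kJ_k,\qquad J^*=\inf_\pi\lim_N(T_{\mu_0}\cdots T_{\mu_{N-1}})(\bar J).$$

5. A *subprobability* is a nonnegative measure $p$ with countable support and mass at most $1$. We write $pf=\sum_yp(y)f(y)$.

The following assumptions from [2] hold throughout. The first ensures that the limits in item 4 exist.

*Assumption I.* $\bar J\le T(\bar J)$.

*Assumption I.1.* If $\bar J\le J^1\le J^2\le\cdots$, then $\lim_kH(x,u,J^k)=H(x,u,\lim_kJ^k)$ for all $x\in S$, $u\in U(x)$.

*Assumption I.2.* For some $\alpha>0$ we have $H(x,u,J+re)\le H(x,u,J)+\alpha r$ for all $r>0$, $J\ge\bar J$, $x\in S$, $u\in U(x)$.

Under these assumptions, Propositions 5 and 10 of [2] give
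$$J^*=T(J^*),\qquad\text{and}\qquad J\ge\bar J,\ J\ge T(J)\ \Longrightarrow\ J\ge J^*,\tag{1}$$
$$J_\infty\le T(J_\infty)\le J^*.\tag{2}$$

A set $U_0\subset U(x)$ has the *interchange property* at $x$ if
$$\lim_k\inf_{u\in U_0}H(x,u,J_k)=\inf_{u\in U_0}H(x,u,J_\infty),\tag{3}$$
where $\inf\emptyset=\infty$. The criterion of [2, Prop. 11(a)] is the epigraph form of the statement that $U(x)$ has this property at every $x$.

Empty and finite sets have the property. So does $U_0$ when $C$ is a Hausdorff space and the sets $\{u\in U_0: H(x,u,J_k)\le\lambda\}$ are compact for all real $\lambda$ and all large $k$. Indeed, if $\lambda$ exceeds the left side of (3), these nested sets have a common point $u$, and I.1 gives $H(x,u,J_\infty)\le\lambda$. This is the argument of [2, Prop. 12].

## 3. Problem formulation

To estimate $J^*-J_\infty$ we need to know on which states $H(x,u,\cdot)$ depends, and how strongly.

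*Assumption I.3.* We are given a set $S_0\subset S$, a weight $v:S_0\to(0,\infty)$, and nonempty sets $P(x,u)$ of subprobabilities on $S_0$ for $x\in S_0$, $u\in U(x)$. On $S_0$ the function $\bar J$ is finite and $J^*\le\bar J+v$. For such $x,u$ and all $\bar J\le J\le J'\le J^*$,
$$H(x,u,J')\le H(x,u,J)+v(x)\sup_{p\in P(x,u)}p\Big(\frac{J'-J}{v}\Big).\tag{4}$$

The choice $S_0=\emptyset$ is always possible. In the following cases we may take $S_0=S$.

1. *Stochastic control.* Let $\bar J=0$ and
$$H(x,u,J)=g(x,u)+p_{xu}(J^+),\tag{5}$$
where $g\ge0$, $J^+=\max\{J,0\}$, and the $p_{xu}$ are subprobabilities. Missing mass represents termination or discounting. If $J^*\le v$ and $p_{xu}v\le v(x)$ for all $x,u$, then I.3 holds with the single measure $p_{xu}(y)v(y)/v(x)$ in $P(x,u)$. For bounded $J^*$ we take $v$ constant.

2. *Minimax and robust control.* Let $\bar J=0$ and $H(x,u,J)=\sup_{p\in P(x,u)}\{g(x,u,p)+p(J^+)\}$ with $g\ge0$. If $J^*$ is bounded, I.3 holds with constant $v$.

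3. *General mappings.* If I.2 holds with $\alpha\le1$, $\bar J$ is finite, and $J^*-\bar J$ is bounded, take $v$ constant and let $P(x,u)$ consist of all point masses of size $\alpha$.

The sets $P(x,u)$ define a controlled process on $S_0\cup\{\Delta\}$, where $\Delta$ is an absorbing terminal state. A *strategy* $\sigma$ selects $u_t\in U(x_t)$ and $p_t\in P(x_t,u_t)$ as functions of $(x_0,\dots,x_t)$. The next state is drawn from $p_t$, with the missing mass sent to $\Delta$. Functions vanish at $\Delta$ unless stated otherwise. We write $\mathbb P_x^\sigma$ and $\mathbb E_x^\sigma$ for probability and expectation when $x_0=x$. Only countably many finite histories have positive probability, so no measurability question arises.

For each $x\in S_0$ fix a set $U_0(x)\subset U(x)$, possibly empty, with the interchange property. Let $A\subset S_0$. For a finite set $K\subset S_0$ and integers $m\ge0$, $N\ge1$, let $E(m,K,N)$ be the event that for some $t\le m$,
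$$x_0,\dots,x_{t+N}\in A,\qquad u_t\notin U_0(x_t),\qquad x_{t+1},\dots,x_{t+N}\notin K.$$
The *escape probabilities within $A$* are
$$\theta_m^A(x)=\inf_{K,N}\ \sup_\sigma\ \mathbb P_x^\sigma\big(E(m,K,N)\big),\qquad\theta^A(x)=\lim_{m\to\infty}\theta_m^A(x).\tag{6}$$
They vanish outside $A$, and $\theta_m^A$ is nondecreasing in $m$.

The order of operations in (6) matters: the deadline $m$ is fixed before $K$ is chosen. Thus a single Markov chain has escape probability zero even if it is transient.

## 4. Results under Assumption I.3

**PROPOSITION 1.** *Let* I, I.1, I.2 *and* I.3 *hold. Let $\delta\ge0$ and $A\subset S_0$ satisfy $J^*\le\bar J+\delta v$ on $S_0\setminus A$. Then on $S_0$:*

(a) $T(J_\infty)\le J_\infty+(\delta+\theta_0^A)v$;

(b) $J^*\le J_\infty+(\delta+\theta^A)v$.

*In particular, $0\le J^*-J_\infty\le\theta^{S_0}v$ on $S_0$.*

We first prove two lemmas, omitting the superscript $A$. For $f:S_0\to[0,1]$ let
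$$Q(f)(x)=\sup\{pf: u\in U(x),\ p\in P(x,u)\}.$$
Let $Q'(f)(x)$ be the same supremum restricted to $u\notin U_0(x)$, with value $0$ if there is no such control.

**LEMMA 1.** *$Q(\theta)\le\theta$ on $A$.*

*Proof.* Fix $m,K,N$ and $\varepsilon>0$. At $x\in A$ use any admissible pair $(u,p)$. From the next state $y$ use a strategy that gives $E(m,K,N)$ probability at least $\theta_m(y)-\varepsilon$. The combined strategy gives $E(m+1,K,N)$ probability at least $p\theta_m-\varepsilon$. Hence $\theta_{m+1}(x)\ge p\theta_m$, and monotone convergence completes the proof. Q.E.D.

**LEMMA 2.** *Let $d_k:S_0\to[0,1]$ vanish outside $A$, decrease to a function $d$, and satisfy $d_{k+1}\le Q(d_k)$. Let $x\in A$ and $c=\lim_kQ'(d_k)(x)$.*

(a) *If $d=0$, then $c\le\theta_0(x)$.*

(b) *If $d\le\theta$, then $c\le\theta(x)$.*

*Proof.* We may assume $c>0$. For each $n\ge1$ choose a strategy $\sigma_n$ from $x$ with $u_0\notin U_0(x)$ and
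$$p_0d_{2n-1}\ge c-n^{-2},\qquad p_td_{2n-t-1}\ge d_{2n-t}(x_t)-n^{-2}\quad(1\le t<n).$$
Write $\mathbb P_n,\mathbb E_n$ for its law and expectation. The process $d_{2n-t}(x_t)+tn^{-2}$, $1\le t\le n$, is a submartingale with initial mean at least $c$. Since $d_{2n-t}\le d_n$, every stopping time $1\le\tau\le n$ satisfies $\mathbb E_nd_n(x_\tau)\ge c-1/n$.

For finite $K$ let $\tau_K$ be the first $t\ge1$ with $x_t\notin A\setminus K$. Taking $\tau=\min\{\tau_K,N\}$ with $N\le n$ gives
$$c-1/n\le\mathbb E_n[d_n(x_{\tau_K});\ \tau_K\le N]+\mathbb P_n(\tau_K>N).\tag{7}$$
Only states in $K$ contribute to the expectation. Under $\sigma_n$, the event $\{\tau_K>N\}$ is $E(0,K,N)$.

(a) Since $d_n\to0$ uniformly on $K$, (7) gives $c\le\sup_\sigma\mathbb P_x^\sigma(E(0,K,N))$ for all $K,N$.

(b) The set $S'\subset S_0$ of states reachable under the strategies $\sigma_n$ is countable. Let finite sets $K_j$ increase to $S'$, and put
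$$\tau_j=\tau_{K_j},\qquad q_j^n=\mathbb P_n(\tau_j>j).$$
Restrict $n$ to a subsequence along which $q_j^n\to q_j$ for every $j$. The numbers $q_j$ decrease to a limit $q$.

Fix $j$ and $\varepsilon>0$. Since $K_j$ is finite and $d\le\theta$, there is an $m$ such that $d_n\le\theta_m+\varepsilon$ on $K_j$ for all large $n$. For these $n$, (7) yields
$$c-1/n\le a_n+\varepsilon+q_j^n,\qquad a_n=\mathbb E_n[\theta_m(x_{\tau_j});\ \tau_j\le j].\tag{8}$$

Now let $K,N$ be arbitrary, and choose $i\ge\max\{j,N\}$ with $K\cap S'\subset K_i$. Modify $\sigma_n$ as follows. If $\tau_j\le j$ and $y=x_{\tau_j}\in A$, switch at time $\tau_j$ to a strategy from $y$ that gives $E(m,K,N)$ probability at least $\theta_m(y)-\varepsilon$.

Under the modified strategy, the part of $E(m+j,K,N)$ lying in $\{\tau_j\le j\}$ has probability at least $a_n-\varepsilon$. The event $\{\tau_i>i\}$ lies in $\{\tau_j>j\}$, so it still has probability $q_i^n$. It also implies $E(0,K,N)$ almost surely. Adding these disjoint contributions and using (8), we obtain
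$$\sup_\sigma\mathbb P_x^\sigma(E(m+j,K,N))\ge a_n-\varepsilon+q_i^n\ge c-1/n-2\varepsilon-(q_j^n-q_i^n).$$
Let $n\to\infty$, use $q_i\ge q$, and take the infimum over $K,N$. This gives
$$\theta(x)\ge\theta_{m+j}(x)\ge c-2\varepsilon-(q_j-q).$$
Finally let $\varepsilon\to0$ and $j\to\infty$. Q.E.D.

*Proof of Proposition 1.* Consider any $J\in F$ with
$$J_\infty\le J\le J^*,\qquad J\le T(J).\tag{9}$$
On $S_0$ put $d_k=((J-J_k)/v-\delta)^+$ and $d=\lim_kd_k$. The functions $d_k$ take values in $[0,1]$, decrease, and vanish outside $A$. By (4),
$$H(x,u,J)\le H(x,u,J_k)+v(x)\Big[\delta+\sup_{p\in P(x,u)}pd_k\Big].\tag{10}$$
The same inequality holds with $J_\infty,d$ in place of $J_k,d_k$. From (10) and $J\le T(J)$ we get $J\le J_{k+1}+v[\delta+Q(d_k)]$ on $S_0$. Hence $d_{k+1}\le Q(d_k)$.

Let $x\in A$. The number $J_\infty(x)$ is the smaller of
$$\lim_k\inf_{u\in U_0(x)}H(x,u,J_k)\qquad\text{and}\qquad\lim_k\inf_{u\in U(x)\setminus U_0(x)}H(x,u,J_k).$$
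If it equals the first, use (3) and the version of (10) with $J_\infty,d$. If it equals the second, take the infimum in (10) over $U(x)\setminus U_0(x)$ and let $k\to\infty$. In either case,
$$T(J)(x)\le J_\infty(x)+v(x)\Big[\delta+\max\big\{Q(d)(x),\ \lim_kQ'(d_k)(x)\big\}\Big].\tag{11}$$
For $x\in S_0\setminus A$ we have directly
$$T(J)(x)\le J^*(x)\le J_\infty(x)+\delta v(x).\tag{12}$$

(a) By (2) we may take $J=J_\infty$. Then $d=0$, and the result follows from (11), (12) and Lemma 2(a).

(b) Let $\mathcal J$ be the set of functions that satisfy (9) and also $J\le J_\infty+(\delta+\theta)v$ on $S_0$. It contains $J_\infty$. For $J\in\mathcal J$ we have $d\le\theta$, so (11), (12) and the two lemmas show that $T(J)\in\mathcal J$.

By monotonicity of $T$, the pointwise supremum $\hat J$ of $\mathcal J$ belongs to $\mathcal J$. Therefore $T(\hat J)\le\hat J$, and (1) gives $J^*\le\hat J$. Q.E.D.

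**COROLLARY 1.1.** *Let* I, I.1, I.2 *and* I.3 *hold, and put $A_\delta=\{x\in S_0: J^*(x)>\bar J(x)+\delta v(x)\}$. Then $J_\infty=J^*$ if and only if $U(x)$ has the interchange property at each $x\notin S_0$ and the sets $U_0(x)$ can be chosen so that $\theta_0^{A_\delta}=0$ for all $\delta>0$. The last condition holds in particular if $\theta_0^{S_0}=0$.*

*Proof.* The conditions and Proposition 1(a) give $T(J_\infty)\le J_\infty$, so (1) and (2) apply. Conversely, if $J_\infty=J^*$, then every $U(x)$ has the interchange property, and we may take $U_0(x)=U(x)$. The last assertion holds because $\theta_0^A$ increases with $A$. Q.E.D.

The case $S_0=\emptyset$ is the criterion of [2]. When $S_0=S$, the condition $\theta_0^S=0$ can be checked without computing any iterate, by taking $U_0(x)=\emptyset$. It holds, for example, in each of the following cases:

* For each $x$ and $\varepsilon>0$ there is a finite $K$ with $p(S\setminus K)\le\varepsilon$ for all $p$ available at $x$.
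* There are a finite $K$ and $\beta<1$ with $p(S\setminus K)\le\beta$ for all $p$ available at states outside $K$. Here $E(0,K,N)$ has probability at most $\beta^{N-1}$, and transitions from $K$ are unrestricted.

When the error is not zero, the bound also controls the effect of restarting the algorithm from its limit.

**COROLLARY 1.2.** *Let* I, I.1, I.2 *and* I.3 *hold with $S_0=S$. Let the sets $U_0(x)$ be finite or empty, and suppose that $\beta=\sup_x\theta^S(x)<1$. Put $J^{(0)}=\bar J$ and $J^{(i+1)}=\lim_kT^k(J^{(i)})$. Then $0\le J^*-J^{(i)}\le\beta^iv$ for all $i\ge1$.*

*Proof.* The case $i=1$ is Proposition 1, which also settles the case $\beta=0$. Suppose that $\beta>0$ and the bound holds for $i$. Replace $\bar J$ by $J^{(i)}$. Assumption I holds by (2), applied to the preceding problem, and I.1 and I.2 are inherited. By (1), the optimal value function is still $J^*$. Assumption I.3 holds with weight $\beta^iv$ and the same sets $P(x,u)$, and finite sets retain the interchange property. Proposition 1 now gives the bound for $i+1$. Q.E.D.

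## 5. Results for stochastic and deterministic systems

*The exact worst error.* A *stochastic system* consists of $S$, the sets $U(x)$, and subprobabilities $p_{xu}$ on $S$. A *cost* is a real-valued function $g(x,u)\ge0$. Each cost defines the mapping (5), which satisfies I, I.1 and I.2 with $\bar J=0$. We write $J_g^*$, $J_{k,g}$, $J_{\infty,g}$ for the associated functions.

In this section $S_0=S$, $P(x,u)=\{p_{xu}\}$ and $U_0(x)=\emptyset$. Thus $\theta^A$ depends only on the system and on $A$.

For every strategy $\sigma$,
$$J_{n,g}(x)\le\mathbb E_x^\sigma\sum_{t<n}g(x_t,u_t),\qquad J_g^*(x)\le\mathbb E_x^\sigma\sum_{t\ge0}g(x_t,u_t).\tag{13}$$
The first inequality follows by induction. The second follows from (1), since the infimum $J$ of the total cost over all strategies satisfies $J\ge T(J)$.

Call $A\subset S$ *avoidable* if, from every initial state, some strategy visits $A$ only finitely often with probability one.

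**PROPOSITION 2.** *For every stochastic system (with countably supported transitions) and every $x\in S$,*
$$\sup\{J_g^*(x)-J_{\infty,g}(x):\ g\text{ a cost},\ J_g^*\le e\}=\sup\{\theta^A(x):\ A\text{ avoidable}\}.\tag{14}$$
*The left side is unchanged if only bounded costs are admitted. If from every state some strategy terminates with probability one, both sides equal $\theta^S(x)$.*

We use Ornstein's theorem [9, Thm. B] in the following form. Consider a controlled Markov chain with countably many states and controls, a target set, and $\varepsilon>0$. There is a nonrandomized stationary policy which, simultaneously from all states, reaches the target with probability at least $1-\varepsilon$ times the supremum over all strategies.

*Proof.* The last assertion follows from (14), since $S$ is then avoidable and $\theta^A\le\theta^S$.

Suppose that $J_g^*$ is bounded, and from any state take a strategy of finite cost. The conditional expectation $R_t$ of the cost incurred from time $t$ on is a nonnegative supermartingale whose mean tends to zero. Hence $R_t\to0$ almost surely. By (13), $J_g^*(x_t)\le R_t$. Therefore
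$$\{y: J_g^*(y)>\delta\}\text{ is avoidable for every }\delta>0.\tag{15}$$
Proposition 1(b), with $v=e$ and $\delta\to0$, now gives "$\le$" in (14).

For the reverse inequality, let $A$ be avoidable and let $\theta_m^A(x)>c>0$. In particular $x\in A$. Given $\eta\in(0,1)$, we shall produce a bounded cost with $J_g^*\le e$ whose error at $x$ is at least $(c-8\eta)/(1+5\eta)$. This suffices. The cost must make long escapes almost free, without allowing them to be chained into an indefinite postponement of payment.

*Step 1. Reduction to a countable system.* Start with the set $\{x\}$. Given a countable set of states, choose from each of its members a strategy that visits $A$ finitely often almost surely. Also choose, for each finite subset $K$ and each $N$, a strategy from $x$ that gives $E(m,K,N)$ probability greater than $c$. Add all states reached by these strategies with positive probability, and repeat.

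The union $S'$ of these sets is countable. Let $U'(y)$ consist of the controls used at $y$ with positive probability by the chosen strategies. We obtain a countable subsystem, closed under its transitions. In it $A\cap S'$ is avoidable, and every $E(m,K,N)$ can be given probability greater than $c$.

Suppose that a bounded cost for the subsystem has optimal value $J'\le1$. Extend it by $g(y,u)=2$ for $y\in S'$, $u\notin U'(y)$, and by $g(y,u)=0$ for $y\notin S'$. The function equal to $J'$ on $S'$ and to $1$ elsewhere satisfies $J\ge T(J)$, so $J_g^*\le e$. Controls of cost $2$ are therefore irrelevant in the equation $J_g^*=T(J_g^*)$. Applying (1) to the subsystem gives $J_g^*\ge J'$ on $S'$. The additional controls cannot increase the finite-horizon values on $S'$, so the error at $x$ does not decrease.

We may thus assume that states and controls are countable.

*Step 2. A potential.* Let $h(y)$ be the infimum, over strategies from $y$, of the probability of ever visiting $A$. Then $h=1$ on $A$, and $h(y)=\inf_up_{yu}h$ outside $A$.

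Under any strategy, $h(x_t)$ is at most the conditional probability of a visit to $A$ at time $t$ or later. By Lévy's zero-one law, this probability converges almost surely to the indicator of infinitely many visits. Hence
$$h(x_t)\to0\quad\text{a.s. on the event that }A\text{ is visited finitely often.}\tag{16}$$
Put
$$V=\min\{1,2h\},\qquad r(y,u)=(p_{yu}V-V(y))^+.$$
We have $r(y,u)=0$ if $h(y)\ge1/2$, and $r(y,u)\le2(p_{yu}h-h(y))$ if $y\notin A$. In particular, $\inf_ur(y,u)=0$ at every state. We write $r_t=r(x_t,u_t)$, and similarly for other functions of a state and a control.

We claim that for each $\gamma\in(0,1/4)$ and each initial state there is a strategy with
$$\mathbb E\sum_tr_t\le2\gamma,\qquad V(x_t)\to0\quad\text{a.s.}\tag{17}$$
The strategy proceeds in rounds $i=1,2,\dots$. In round $i$, first follow a strategy that visits $A$ finitely often, until a state $z$ with $h(z)<1/2$ is reached (possibly $z=\Delta$). This happens almost surely by (16), and $r_t=0$ meanwhile. From $z$, follow a strategy whose probability of visiting $A$ is at most $h(z)+\gamma2^{-i}<3/4$. A visit to $A$ starts the next round.

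In the second part of round $i$, the process $h(x_t)$ stopped at $A$ is a submartingale. It starts at $h(z)$ and its mean never exceeds $h(z)+\gamma2^{-i}$. The round therefore contributes at most $2\gamma2^{-i}$ to $\mathbb E\sum r_t$. Each round is the last with conditional probability at least $1/4$. So $A$ is visited finitely often almost surely, and (16) completes the proof of (17).

*Step 3. A stationary policy that lowers the potential.* Let
$$B=\{y\in S: V(y)\ge\eta\},\qquad Z=\{y\in S: V(y)<\eta/2\}\cup\{\Delta\}.$$
Note that $A\subset B$. Consider an auxiliary chain with target $Z$. At $y\notin Z$, control $u$ causes permanent failure with probability $r(y,u)$, and otherwise produces the original transition. By (17), the supremum of the success probability is $1$ from every state.

Ornstein's theorem gives a stationary policy $\mu$ with success probability $s(y)\ge1-\eta/2$ for all $y$. Here $s=1$ on $Z$, including $\Delta$. In the original system, $\mu$ reaches $Z$ with probability at least $1/2$ from every state, and hence with probability one.

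For $y\notin Z$, let $\bar s(y)\ge1/2$ be the mean of $s$ after one original transition under $\mu$. Then $s(y)=(1-r(y,\mu(y)))\bar s(y)$, so $r(y,\mu(y))\le2(\bar s(y)-s(y))$. Summing up to the hitting time $\zeta$ of $Z$ gives
$$\mathbb E_y^\mu\sum_{t<\zeta}r_t\le2(1-s(y))\le\eta.\tag{18}$$

*Step 4. The cost.* For finite $K$ let $f_K(y)$ be the probability that, under $\mu$ from $y$, the state visits $B\setminus K$ before it leaves $B$. Thus $f_K=0$ outside $B$. Since $B$ is left in finite time almost surely, $f_K\downarrow0$ as $K\uparrow S$.

For $n=m+2,m+3,\dots$ we construct finite sets $G_n$ of state-control pairs. Suppose that the earlier sets $G_i$ have been chosen. By dominated convergence there is a finite set $K_n$, containing all their states, such that
$$p_{yu}f_{K_n}\le2^{-n}\eta/i\qquad\text{for all }(y,u)\in G_i,\ i<n.\tag{19}$$
Choose a strategy $\sigma_n$ from $x$ that gives $E(m,K_n,n)$ probability greater than $c$. On this event,
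$$x_0,\dots,x_n\in A,\qquad x_{m+1},\dots,x_n\notin K_n.$$
Choose a finite set $\mathcal H_n$ of histories $(x_0,\dots,x_n)$ with these properties whose total probability under $\sigma_n$ exceeds $c$. Let $G_n$ consist of the pairs $(x_t,u_t)$, $m<t<n$, that occur along these histories under $\sigma_n$. The states of $G_n$ lie in $A\setminus K_n$, so the sets $G_n$ are disjoint.

Define
$$\kappa(y,u)=\begin{cases}0&\text{if }y\notin B\text{ or }u=\mu(y),\\ \eta/n&\text{if }(y,u)\in G_n\text{ and }u\ne\mu(y),\\ \eta/(m+1)&\text{otherwise,}\end{cases}$$
$$g(y,u)=(V(y)-p_{yu}V)^++\kappa(y,u).$$
This cost is bounded and equals $V(y)-p_{yu}V+r(y,u)+\kappa(y,u)$. Consequently, for every strategy and every bounded stopping time $\tau$,
$$\mathbb E\sum_{t<\tau}g_t=V(x_0)-\mathbb EV(x_\tau)+\mathbb E\sum_{t<\tau}(r_t+\kappa_t).\tag{20}$$

*Step 5. From each $y$, some strategy costs at most $V(y)+5\eta$.* Whenever the state is in $B$ and no run is in progress, begin a *run* of $\mu$, which lasts until $Z$ is reached. At all other times $t$, choose a control with $r_t\le\eta2^{-t-3}$. Then $\kappa_t=0$ always, and the sum of $r_t$ outside the runs is at most $\eta/4$.

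A run ends at a state with $V<\eta/2$. By optional stopping, the conditional probability of returning to $B$ is at most $(\eta/2+\eta/4)/\eta=3/4$. The expected number of runs is therefore at most $4$, and (18) gives $\mathbb E\sum r_t\le5\eta$. The assertion follows from (20). By (13),
$$J_g^*\le(1+5\eta)e.\tag{21}$$

*Step 6. $J_g^*(x)\ge1-\eta$.* Take any strategy of finite cost from $x$. By (20), $\mathbb E\sum(r_t+\kappa_t)<\infty$. The process $V(x_t)-\sum_{j<t}r_j$ is then a supermartingale bounded in $L^1$, so $V(x_t)$ converges almost surely. We show that the event
$$L=\{x_t\in B\text{ for all large }t\}$$
has probability zero.

Say that time $t$ has *type $i$* if $(x_t,u_t)\in G_i$ and $u_t\ne\mu(x_t)$. Call such a time an *ascent* if there is a later time of some type $n>i$ such that, at all times strictly between the two, the state is in $B$ and the control is given by $\mu$.

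In that case the state, moving under $\mu$ from time $t+1$, reaches $B\setminus K_n$ before leaving $B$. By (19), the conditional probability that a time $t$ of type $i$ is an ascent is at most
$$\sum_{n>i}p_{x_tu_t}f_{K_n}\le\eta/i=\kappa_t.$$
Thus the expected number of ascents is finite.

Consider a trajectory in $L$ with finitely many ascents and $\sum\kappa_t<\infty$. The amount $\eta/(m+1)$ is charged only finitely often. So from some time on the state is in $B$, there are no ascents, and each time either has a type or uses $\mu$. If infinitely many times had types, these types would eventually be nonincreasing, and $\sum\kappa_t$ would diverge. The trajectory therefore eventually follows $\mu$ forever inside $B$. By Step 3, such trajectories have probability zero.

It follows that $\lim_tV(x_t)\le\eta$ almost surely. Since $V(x)=1$, (20) shows that the strategy costs at least $1-\eta$.

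*Step 7. $J_{\infty,g}(x)\le1-c+7\eta$.* Follow $\sigma_n$, and let $W$ be the event $(x_0,\dots,x_n)\in\mathcal H_n$. On $W$ put $\tau=n$. Otherwise let $\tau\le n$ be the first time at which the history is not an initial segment of a member of $\mathcal H_n$.

Before $\tau$ the state is in $A$, so $r_t=0$. Also $\kappa_t\le\eta/(m+1)$ for $t\le m$, and $\kappa_t\le\eta/n$ for $m<t<\tau$. Hence $\sum_{t<\tau}\kappa_t\le2\eta$. Outside $W$, continue from time $\tau$ with the strategy of Step 5. Since $V(x_\tau)=1$ on $W$, (13) and (20) give
$$J_{n,g}(x)\le1-\mathbb EV(x_\tau)+2\eta+\mathbb E[V(x_\tau);W^c]+5\eta=1-\mathbb P(W)+7\eta\le1-c+7\eta.$$
This holds for all $n\ge m+2$, which proves the assertion.

By Steps 6 and 7, the error at $x$ is at least $c-8\eta$. By (21), the cost $g/(1+5\eta)$ has the required properties. Q.E.D.

In the example of §1, $\theta_m^S(0)=a(1+b+\cdots+b^m)$. The error $a/(1-b)$ found there is thus the largest possible among costs with $J^*\le e$.

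*Convergence for all costs.* We can now state the exact condition on the transition law.

**COROLLARY 2.1.** *For a stochastic system (with countably supported transitions) the following are equivalent:*

(a) *$J_{\infty,g}=J_g^*$ for every cost $g$ with bounded $J_g^*$.*

(b) *$J_{\infty,g}=J_g^*$ for every bounded cost $g$ with bounded $J_g^*$.*

(c) *For every avoidable set $A$, every $x\in A$ and every $\varepsilon>0$, there are a finite set $K$ and an integer $N\ge1$ such that*
$$\mathbb P_x^\sigma(x_1,\dots,x_N\in A\setminus K)\le\varepsilon\qquad\text{for all strategies }\sigma.$$

*If from every state some strategy terminates with probability one, it suffices to check* (c) *for $A=S$.*

*Proof.* Condition (c) says that $\theta_0^A=0$ for every avoidable $A$. Clearly (a) implies (b). By Proposition 2 and $\theta_0^A\le\theta^A$, (b) implies (c). By (15) and Corollary 1.1 with constant $v$, (c) implies (a). The last assertion holds because $S$ is then avoidable and $\theta_0^A\le\theta_0^S$. Q.E.D.

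To compare with earlier conditions, alter the system of §1 so that $b=0$ and control $n$ leads to $(n,1)$ with probability $1/n$. From state $0$, the probability of not having terminated by time $N$ is at most $1/N$. Hence $\theta^S=0$, and the algorithm converges whenever $J^*$ is bounded.

Now charge one unit at each state $(n,n)$ and nothing elsewhere. No policy is optimal at $0$, so the compactness condition of [2, Prop. 12] fails for every Hausdorff topology. Moreover, $J_k(n,1)=0$ and $J^*(n,1)=1$ for $n>k$. Thus no inequality $J^*\le cJ_k$ holds, and the convergence is not uniform.

The next two counterexamples show that neither boundedness of $J^*$ nor the restriction to avoidable sets can be omitted.

*Counterexample 1.* In the system just described, charge $n$ at $(n,n)$ and nothing elsewhere. Then $\theta^S=0$ and $J^*$ is finite everywhere, but $J_\infty(0)=0$ and $J^*(0)=1$.

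*Counterexample 2.* In the system of §1 take $a=1$, $b=0$, and let $(n,n)$ lead back to $0$. Then $\theta^S(0)=1$. Every strategy visits $0$ infinitely often, so an avoidable set $A$ omits $0$. From any other state, $0$ is reached after a fixed number of steps, so $\theta^A=0$. The algorithm therefore converges whenever $J^*$ is bounded.

For undiscounted deterministic systems the boundedness restriction can be removed by strengthening condition (c).

**PROPOSITION 3.** *Let $p_{xu}$ be the unit mass at $f(x,u)\in S$. Then $J_{\infty,g}=J_g^*$ for every cost $g$ if and only if, for each $x\in S$, there are a finite set $K$ and an integer $N$ such that every trajectory from $x$ has $x_t\in K$ for some $1\le t\le N$.*

*Proof.* Assume the condition, fix $g$, and let $J_\infty(x)<\infty$. For each $n>N$ choose an $n$-stage trajectory from $x$ with cost at most $J_n(x)+1/n$. For infinitely many $n$, these trajectories are at the same state $y\in K$ at the same time $t\in\{1,\dots,N\}$.

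Let $c$ be the infimum of the costs of their first $t$ stages. For these $n$ we have $c+J_{n-t}(y)\le J_\infty(x)+1/n$. Together with (2), this gives
$$T(J_\infty)(x)\le T^t(J_\infty)(x)\le c+J_\infty(y)\le J_\infty(x).$$
The inequality $T(J_\infty)(x)\le J_\infty(x)$ is trivial when $J_\infty(x)=\infty$. Hence $J_\infty=J^*$ by (1).

Conversely, suppose that the condition fails at $x$. For $n=2,3,\dots$ choose successively an $n$-stage trajectory from $x$ whose set of states $D_n=\{x_1^n,\dots,x_n^n\}$ misses $x$ and all earlier sets $D_i$. Denote its controls by $u_0^n,\dots,u_{n-1}^n$. Put $g(x,u_0^n)=0$ and $g(x_t^n,u_t^n)=n^{-2}$ for $1\le t<n$, and put $g=1$ on all other pairs.

Then $J_n(x)\le1/n$ for all $n\ge2$, so $J_\infty(x)=0$. An infinite trajectory from $x$ either uses a pair of cost $1$, or stays from time $1$ on in a single $D_n$ and pays $n^{-2}$ at every such stage. Hence $J^*(x)\ge1$. Q.E.D.
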